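\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qex}[1]{Q_{\mathrm{ex}}^{(#1)}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Maximal LDP Channels and Optimal Privacy-Utility Trade-Offs: A Level-Set Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Designing a mechanism under local differential privacy (LDP) means optimizing over channels with arbitrarily many outputs.
Nam, Park, and Lee showed that it suffices to search the channels that are maximal in the Blackwell order, that these are parametrized by a polytope, and that both facts have group-invariant versions.
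Their proof rests on the theory of polyhedral cones and on a classification of the extreme rays of the LDP cone.
We prove the same theorems, under the same hypotheses, from two short computations.
The first slices each row of a channel into its level sets, and gives a formula for a staircase channel that dominates it.
The formula commutes with permutations of the input, so it also covers the group-invariant case.
The second shows that no staircase channel dominates another.
No extreme ray is classified, and no result from convex geometry or linear programming is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

Local differential privacy (LDP) protects a data provider by requiring that the data pass through a noisy channel before they are collected.
The noise also harms inference, and the least risk compatible with a given privacy level is called the optimal privacy--utility trade-off (PUT).
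Since the output alphabet is part of the design, the optimization that defines the optimal PUT has no fixed dimension.

Nam, Park, and Lee \cite{NPL} reduced this optimization in three theorems.
If the risk satisfies the data processing inequality (DPI), only the LDP channels that are maximal in the Blackwell order \cite{Blackwell} matter, and under symmetry and a convexity condition only the invariant ones among them \cite[Thm.~4]{NPL}.
Up to equivalence, the maximal channels correspond bijectively to the points of a polytope \cite[Thm.~5]{NPL}, and the invariant maximal channels to the points of a smaller polytope \cite[Thm.~11]{NPL}.
This paper gives one short, self-contained proof of all three.

\subsection{Related Work}

Extremal, or staircase, LDP channels were introduced by Kairouz, Oh, and Viswanath \cite{KOV}.
That every LDP channel is a post-processing of such a channel has a well-known short proof: rescale each row into the cube $[1,e^\epsilon]^{\cX}$, and write it as some mixture of the vertices.
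See \cite[Lem.~6]{NPLB}, \cite[Lem.~1]{AG}, and the earlier use of this decomposition in \cite{YB}; recent applications of staircase refinement include \cite{Ghazi,Ravi}.
This argument gives domination only.
It does not say which staircase channels are maximal or equivalent.
It also allows the two constant vertices, which cannot occur in a maximal channel, and an arbitrary choice of mixture need not respect symmetry.

The maximal channels were described by Chai and Nayak \cite[Thms.~4.2, 4.3]{CN}, with a related result in \cite{Fernandes}.
The standard modern route has two stages.
First, a channel is maximal exactly when its rows, or its posteriors, are extreme in the constraint set \cite[Prop.~8]{NPL}, \cite[Lem.~1]{XZ}; see also \cite{SY} and \cite[Prop.~28.25]{Ercan} for other privacy constraints.
Second, the extreme elements are classified, through the rank of the active constraints \cite[Lem.~10]{NPL} or through spanning trees \cite[Thm.~1, Cor.~1]{XZ}.
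To reach its three theorems, \cite{NPL} adds three further arguments: one for injectivity, one that carries the group action through a post-processing, and one showing that symmetrization preserves maximality.
We know of no other proof of the group-invariant statements in this generality.

\subsection{Our Contributions}

1) We replace the unspecified decomposition of a row by the formula \eqref{eq:mu}, which uses only non-constant staircase vectors and treats all input symbols alike (Lemma~\ref{lem:dom}).
An invariant channel therefore receives invariant weights by inspection, and no group action on post-processings is needed.
We can also symmetrize a channel \emph{before} refining it, so we never have to ask whether symmetrization preserves maximality.

2) We bypass both stages of the standard route.
A single sum of non-negative terms shows that distinct extremal channels are incomparable (Lemma~\ref{lem:rigid}).
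Together with domination, this yields maximality, injectivity, and surjectivity at once.
As a by-product, the inverse of the bijection is given in closed form.

Several ingredients are borrowed.
Slicing a function into level sets is the classical layer-cake formula, which underlies the Choquet integral \cite{Choquet} and the Lov\'asz extension \cite{Lovasz}.
Normalizing the coefficients to obtain a post-processing is done as in \cite{NPLB,AG}.
Lemma~\ref{lem:rigid} is a direct form of the principle that an extreme point cannot be split, which is used in \cite{NPL,XZ,Ercan}.
The symmetrized channel \eqref{eq:sym} is taken from \cite{NPL}.
Our contribution is the symmetric formula and the shorter proof that it permits.
No cited result is used in any proof below.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} fixes the definitions.
Section~\ref{sec:main} states the main theorem and contains its entire proof.
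Section~\ref{sec:app} derives the finite formula for transitive groups and the criterion of Chai and Nayak.
Section~\ref{sec:conc} discusses the scope of the method.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Fix $\epsilon>0$, a finite input alphabet $\cX$ of size $m\ge2$, and a finite group $G$ acting on $\cX$.\footnote{For $m=1$ all channels are equivalent, so there is nothing to optimize. The bijections in \cite{NPL} presuppose $m\ge2$.}
Put $t:=e^\epsilon>1$ and $z_+:=\max\{z,0\}$.
Functions on $\cX$ are regarded as row vectors, and $\one$ is the all-one vector.
Let $\cB$ be the family of non-empty proper subsets of $\cX$, on which $G$ acts by $gA:=\{gx\mid x\in A\}$.

A channel from $\cX$ to a finite set $\cY$ is a column-stochastic matrix $Q\in\mathbb{R}_+^{\cY\times\cX}$, and $Q_y$ denotes its $y$-th row.
The direct sum $\oplus$ stacks matrices vertically.
For $g\in G$, the channel $gQ$ is given by $(gQ)_{y,x}:=Q_{y,g^{-1}x}$.

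\subsection{LDP Channels and the Blackwell Order}

\begin{definition}
A channel $Q$ is $\epsilon$-LDP if $\max Q_y\le t\min Q_y$ for every output $y$.
The class of these channels, over all finite output alphabets, is denoted by $\cQ$.
A channel $Q$ is $G$-invariant if $G$ has an action on its output alphabet such that $Q_{gy,gx}=Q_{y,x}$ for all $g,y,x$.
\end{definition}

\begin{definition}
Write $Q\precsim Q'$ if $Q=WQ'$ for a column-stochastic matrix $W$, and $Q\sim Q'$ if also $Q'\precsim Q$.
A channel $Q\in\cQ$ is maximal if $Q\precsim Q'\in\cQ$ implies $Q\sim Q'$.
The maximal channels form the class $\max(\cQ)$, and those that are also $G$-invariant form $\max^G(\cQ)$.
\end{definition}

\begin{definition}
For $A\subseteq\cX$, the staircase vector $s_A$ equals $t$ on $A$ and $1$ elsewhere.
Let $S$ be the matrix with rows $s_A$, $A\in\cB$, and define the polytopes
\begin{equation}\label{eq:poly}
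\cS:=\Big\{c\in\mathbb{R}_+^{\cB}\;\Big|\;\sum_{A\in\cB}c_As_A=\one\Big\},\qquad
\cS^G:=\{c\in\cS\mid c_{gA}=c_A\text{ for all }g,A\}.
\end{equation}
The extremal channel with weights $c\in\cS$ is $\Qex{c}:=\diag(c)S\in\cQ$.
\end{definition}

In \cite[Def.~14]{NPL}, a point $c\in\cS^G$ is recorded by its value on each orbit $\cO\in\cB/G$.
The equations imposed there are those of \eqref{eq:poly} with the terms grouped by orbit, and the associated channel is $\Qex{c}$ with its rows grouped in the same way.

\subsection{Functional Properties of Risks}

\begin{definition}
Let $R^*$ be a real-valued map on channels with input alphabet $\cX$, and let $(p_j)$ range over finite probability vectors.
We consider the following properties.
\begin{enumerate}
\item \textbf{DPI}: $Q\precsim Q'$ implies $R^*(Q)\ge R^*(Q')$.
\item \textbf{Direct-sum quasi-convexity (DS-QCVX)}: $R^*(\bigoplus_jp_jQ^{(j)})\le\max_jR^*(Q^{(j)})$.
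\item \textbf{Concavity (CCV)}: $R^*(\sum_jp_jQ^{(j)})\ge\sum_jp_jR^*(Q^{(j)})$ for channels with a common output alphabet.
\item \textbf{$G$-invariance}: $R^*(gQ)=R^*(Q)$ for all $g\in G$.
\end{enumerate}
\end{definition}

The last property is the special case of \cite[Def.~10]{NPL} in which $G$ acts trivially on the outputs, so we assume no more than is assumed there.
The motivating examples are the optimal Bayesian and minimax risks \cite[Prop.~3]{NPL}.

\section{Main Results}\label{sec:main}

Parts 1 and 2 of the following theorem are Theorems~5 and~11 of \cite{NPL}.
Parts 3 and 4 contain its Theorem~4.

\begin{theorem}[cf.~\cite{NPL}]\label{thm:main}
The following statements hold.
\begin{enumerate}
\item The map $c\mapsto\Qex{c}$ induces a bijection from $\cS$ onto $\max(\cQ)/{\sim}$.
\item The same map induces a bijection from $\cS^G$ onto $\max^G(\cQ)/{\sim}$.
\item If $R^*$ satisfies the DPI, then
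\begin{equation}\label{eq:red}
\inf_{Q\in\cQ}R^*(Q)=\inf_{Q\in\max(\cQ)}R^*(Q)=\inf_{c\in\cS}R^*\big(\Qex{c}\big).
\end{equation}
\item If $R^*$ satisfies the DPI, DS-QCVX, and $G$-invariance, then
\begin{equation}\label{eq:redG}
\inf_{Q\in\cQ}R^*(Q)=\inf_{Q\in\max^G(\cQ)}R^*(Q)=\inf_{c\in\cS^G}R^*\big(\Qex{c}\big).
\end{equation}
\end{enumerate}
\end{theorem}

We show that every LDP channel lies below an extremal channel with the same symmetries, and that no extremal channel lies below another.
The theorem is deduced from these two facts in Section~\ref{sec:proof}.

\subsection{Domination via Level Sets}

For $v\in\mathbb{R}^{\cX}$, $A\in\cB$, and $Q\in\cQ$, define
\begin{equation}\label{eq:mu}
\mu_A(v):=\frac{\big(\min_Av-\max_{\cX\setminus A}v\big)_++\kappa\,(t\min v-\max v)}{t-1},
\qquad
\gamma(Q)_A:=\sum_y\mu_A(Q_y),
\end{equation}
where $\kappa:=2/((t+1)|\cB|)$.
Each $x$ lies in exactly half of the sets in $\cB$, so $\kappa\sum_{A\in\cB}s_A=\one$.

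\begin{lemma}\label{lem:dom}
Every $Q\in\cQ$ satisfies $\gamma(Q)\in\cS$ and $Q\precsim\Qex{\gamma(Q)}$.
If $Q$ is $G$-invariant, then $\gamma(Q)\in\cS^G$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be a row of $Q$, let $a:=\min v$, and let $L_u:=\{x\mid v(x)>u\}$.
By LDP, all entries of $v$ lie in $[a,ta]$.
Hence $\mu_A(v)\ge0$, and for each $x$,
\begin{equation}\label{eq:cake}
\int_a^{ta}s_{L_u}(x)\,du=(t-1)a+(t-1)(v(x)-a)=(t-1)v(x).
\end{equation}
On this range, $L_u$ is never $\cX$.
It equals $A\in\cB$ exactly when $\max_{\cX\setminus A}v\le u<\min_Av$, and it is empty exactly when $u\ge\max v$.
Substituting $s_\emptyset=\one=\kappa\sum_{A\in\cB}s_A$ therefore turns \eqref{eq:cake} into $v=\sum_{A\in\cB}\mu_A(v)s_A$.
In matrix form,
\begin{equation}\label{eq:fact}
Q=MS,\qquad M_{y,A}:=\mu_A(Q_y)\ge0.
\end{equation}
The column sums of $M$ form the vector $c:=\gamma(Q)$, so adding the rows of \eqref{eq:fact} gives $c\in\cS$.
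Obtain $W$ from $M$ by normalizing each non-zero column and replacing each zero column by any probability vector.
Then $M=W\diag(c)$, and thus $Q=W\Qex{c}$.

If $Q$ is $G$-invariant, then \eqref{eq:mu} shows that $\mu_{gA}(Q_{gy})=\mu_A(Q_y)$.
Summing over $y$ gives $c_{gA}=c_A$.
\end{IEEEproof}

\subsection{Incomparability of Extremal Channels}

\begin{lemma}\label{lem:rigid}
Let $c,d\in\cS$.
If $\Qex{c}=NS$ for a non-negative matrix $N$, then $N=\diag(c)$.
In particular, $\Qex{c}\precsim\Qex{d}$ implies $c=d$.
\end{lemma}

\begin{IEEEproof}
Row $A$ of the hypothesis reads $c_As_A=\sum_BN_{A,B}s_B$.
For $x\in A$ and $x'\notin A$ we have $ts_A(x')=s_A(x)$, so
\begin{equation}
0=\sum_{B\in\cB}N_{A,B}\big(ts_B(x')-s_B(x)\big).
\end{equation}
Each bracket is non-negative, and it vanishes only if $x\in B$ and $x'\notin B$.
As $x$ and $x'$ range over the non-empty sets $A$ and $\cX\setminus A$, we see that $N_{A,B}>0$ forces $B=A$.
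Thus $N=\diag(c)$.
If $\Qex{c}=W\Qex{d}$ with $W$ column-stochastic, take $N=W\diag(d)$ and compare column sums.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{IEEEproof}[Proof of parts 1 and 2]
Let $c\in\cS$ and suppose that $\Qex{c}\precsim Q\in\cQ$.
By Lemma~\ref{lem:dom},
\begin{equation}\label{eq:sandwich}
\Qex{c}\precsim Q\precsim\Qex{\gamma(Q)}.
\end{equation}
Lemma~\ref{lem:rigid} gives $\gamma(Q)=c$, and hence $Q\sim\Qex{c}$.
So $\Qex{c}$ is maximal.
If $c\in\cS^G$, it is also $G$-invariant, because $c_{gA}s_{gA}(gx)=c_As_A(x)$.
Both maps are thus well defined, and they are injective by Lemma~\ref{lem:rigid}.
They are surjective by Lemma~\ref{lem:dom}: a maximal $Q$ is equivalent to the channel $\Qex{\gamma(Q)}$ that dominates it, and $\gamma(Q)\in\cS^G$ if $Q$ is $G$-invariant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of parts 3 and 4]
In each of \eqref{eq:red} and \eqref{eq:redG}, the class of channels shrinks from left to right.
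It is therefore enough to bound the last infimum by $R^*(Q)$ for every $Q\in\cQ$.
For \eqref{eq:red}, take $c=\gamma(Q)$ and use Lemma~\ref{lem:dom} and the DPI.
For \eqref{eq:redG}, form the LDP channel
\begin{equation}\label{eq:sym}
\bar Q:=\bigoplus_{g\in G}\frac{1}{|G|}\,gQ,\qquad \bar Q_{(g,y),x}=\frac{Q_{y,g^{-1}x}}{|G|}.
\end{equation}
It is $G$-invariant under the action $h(g,y):=(hg,y)$.
By Lemma~\ref{lem:dom}, $c:=\gamma(\bar Q)$ lies in $\cS^G$, and the three hypotheses on $R^*$ give, in order,
\begin{equation}
R^*\big(\Qex{c}\big)\le R^*(\bar Q)\le\max_{g\in G}R^*(gQ)=R^*(Q).
\end{equation}
This is the required bound.
\end{IEEEproof}

The proof shows that the inverse of both bijections is the explicit map $\gamma$ in \eqref{eq:mu}.

\begin{remark}
The infimum over $\cS$ in \eqref{eq:red} is written as a minimum in the display \cite[Eq.~(30)]{NPL}, but the DPI alone does not guarantee that it is attained.
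Given any $f:\cS\to(0,1]$, put $R^*(Q):=\sup\{f(c)\mid Q\precsim\Qex{c}\}$, with $\sup\emptyset:=0$.
This map satisfies the DPI, and $R^*(\Qex{c})=f(c)$ by Lemma~\ref{lem:rigid}.
For $m\ge3$, the convex set $\cS$ contains a point supported on singletons and a point supported on pairs.
It is therefore infinite, and $f$ can have infimum $0$.
The three theorems of \cite{NPL} do not assert attainment and are not affected.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Transitive Group Actions}

The closed-form PUTs in \cite[Sec.~IV]{NPL} are computed from the following corollary.
For an orbit $\cO\in\cB/G$ whose members have size $k_{\cO}$, put
\begin{equation}
w_{\cO}:=\frac{m}{|\cO|\,(k_{\cO}t+m-k_{\cO})},\qquad Q^{\cO}:=\bigoplus_{A\in\cO}w_{\cO}s_A.
\end{equation}

\begin{corollary}[{\cite[Cor.~12]{NPL}}]
Suppose that $G$ is transitive on $\cX$, and that $R^*$ satisfies the DPI, DS-QCVX, CCV, and $G$-invariance.
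Then each $Q^{\cO}$ belongs to $\cQ$, and
\begin{equation}
\inf_{Q\in\cQ}R^*(Q)=\min_{\cO\in\cB/G}R^*(Q^{\cO}).
\end{equation}
\end{corollary}

\begin{IEEEproof}
The vector $\sum_{A\in\cO}s_A$ is fixed by $G$, so it is constant.
Its entries add up to $m/w_{\cO}$, so it equals $\one/w_{\cO}$.
Hence $Q^{\cO}\in\cQ$.
Given $c\in\cS^G$, write $c_A=p_{\cO}w_{\cO}$ for $A\in\cO$.
The constraint in \eqref{eq:poly} becomes $\sum_{\cO}p_{\cO}=1$, and $\Qex{c}=\sum_{\cO}p_{\cO}\tilde Q^{\cO}$, where $\tilde Q^{\cO}\precsim Q^{\cO}$ is $Q^{\cO}$ with zero rows added at $\cB\setminus\cO$.
By CCV and the DPI, $R^*(\Qex{c})\ge\min_{\cO}R^*(Q^{\cO})$.
Now apply \eqref{eq:redG}.
\end{IEEEproof}

\subsection{Rows of Maximal LDP Channels}

The row-wise description of maximal channels is a prerequisite for the proof in \cite{NPL}.
Here it is a consequence.

\begin{corollary}[{cf.~\cite[Thms.~4.2, 4.3]{CN}}]
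A channel $Q\in\cQ$ is maximal if and only if each of its rows is a non-negative multiple of some $s_A$ with $A\in\cB$.
\end{corollary}

\begin{IEEEproof}
($\Rightarrow$)
Let $c=\gamma(Q)$.
By maximality and \eqref{eq:fact}, $\Qex{c}=VQ=VMS$ for a column-stochastic $V$, so $VM$ is diagonal by Lemma~\ref{lem:rigid}.
Given $y$, choose $A$ with $V_{A,y}>0$.
Then $M_{y,B}=0$ for all $B\ne A$, that is, $Q_y=M_{y,A}s_A$.

($\Leftarrow$)
Send each output $y$ to a set $A\in\cB$ for which $Q_y$ is a multiple of $s_A$.
This post-processing turns $Q$ into some $\Qex{c}$.
A channel in $\cQ$ that dominates a maximal channel is itself maximal.
\end{IEEEproof}

\section{Conclusion and Future Directions}\label{sec:conc}

The domain reductions and both polytope correspondences of \cite{NPL} follow from one level-set identity and one non-negativity argument.
Both computations use the fact that LDP imposes the same bound on every pair of inputs.
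The abstract extreme-ray criterion \cite[Prop.~8, Rem.~4]{NPL} also applies to other polyhedral constraints, such as metric or global differential privacy, and our argument does not replace it there.
It would be interesting to know which of those constraints admit an explicit symmetric decomposition like \eqref{eq:mu}.

\end{document}
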